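# One Arc of a Gabor Spectrogram Level Curve Determines the Signal up to a Constant, Except for Hermite Modes and Linear Chirps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level set of the Gabor (Gaussian window) spectrogram retains one bit at each point of the time-frequency plane, and is usually observed only in a bounded region. We ask how much of the signal is encoded in a small piece of its boundary. We prove that if level curves of two tempered distributions, at any positive levels, share an arc, then the two signals are proportional, with exactly two exceptions. These are Hermite functions with a common time-frequency shift, and linear chirps (including impulses) with parallel axes. We also treat arcs known only up to a similarity. White noise removes the exceptions: almost surely, a level set observed exactly in any bounded domain that it splits into two parts of positive area determines the whole noisy signal up to a constant factor. For non-proportional combinations of the Hermite functions $h_0,\dots,h_n$, not both single modes, two level curves meet in at most $4n^2$ points, and this order is sharp. The main tool is a uniqueness theorem for weighted level curves of entire functions of finite order.

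**Keywords:** Gabor spectrogram, level sets, phase retrieval, entire functions, Hermite functions, lemniscates

## 1. Introduction

The Gabor transform of a signal $f$ is its short-time Fourier transform with the window $g(t)=2^{1/4}e^{-\pi t^2}$:
$$V_gf(z)=\int_{\mathbb R}f(t)\,g(t-u)\,e^{-2\pi ivt}\,dt,\qquad z=u+iv .$$
The spectrogram $|V_gf|^2$ describes how the energy of $f$ is spread over time $u$ and frequency $v$ [Gr01]. Many methods keep only a geometric feature of this function. Its ridges are the classical choice, and its zeros have been studied intensively since the work of Flandrin [Fl15, BFC20, PB25].

Ghosh, Lin and Sun [GLS22] proposed to keep the level sets $\{|V_gf|\ge\theta\}$, restricted to a box. They showed that these detect and identify a sufficiently strong Hermite function in white noise, provided that the box contains the ring on which the function concentrates. Their observational model raises a question that appears not to have been asked. *What is lost by thresholding the spectrogram and cropping the picture? Can two essentially different signals have even one arc of a level curve in common?*

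If a whole bounded component of $\{|V_gf|>\theta\}$ is known, the answer is elementary. The logarithm of the ratio of two candidate spectrograms is harmonic on that component and vanishes on its boundary, so the spectrograms coincide. This argument says nothing about an arc. It fails even for a closed curve, which may enclose zeros. Indeed, the Hermite functions used in [GLS22] are counterexamples, since all their spectrograms are radial.

Results on phase retrieval do not settle the question either. The modulus on two lines or segments meeting at an irrational angle determines a holomorphic function [Ja14, Pe21], as does, under suitable hypotheses, the modulus on two circles [CP24]. Certain discrete sets spread over the whole plane determine a Gabor transform [DGLT26]. One curve is in general insufficient: $z-\alpha$ and $1-\bar\alpha z$ have equal moduli on the unit circle. Even infinitely many parallel lines can fail [AW22].

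The closest results concern level curves without the Gaussian weight. Cartwright [Ca37] and Stephenson [St86] showed that meromorphic functions of modulus one on a common curve factor through a common function. For rational functions, Pakovich and Shparlinski [PS20] and Orevkov and Pakovich [OP23] bounded the number of common points. These theorems need two meromorphic functions that are unimodular on the curve. Two spectrograms supply only one, the quotient of the Bargmann transforms. Related inverse problems concern localization domains with a prescribed eigenfunction [AD12, Ra26], nodal sets of Wigner functions [ACDP25], and zero crossings in scale space [YP85].

In this work we answer the question for all tempered distributions. An arbitrarily short arc, given without its level, determines the signal up to a constant, unless the signal is a shifted Hermite function or a linear chirp (Theorem 2). This is stated in Section 3, together with a version in which the position, orientation and scale of the arc are unknown. Section 4 returns to the model of [GLS22] and shows that the exceptions disappear in the presence of noise. It also gives a qualitative continuity statement in $L^2$, and a Bézout bound for finite Hermite expansions. The proofs are in Section 5.

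As in [OP23], we replace $\bar z$ by an independent variable and study the resulting curve in $\mathbb C^2$. Here that curve is a priori transcendental, and the work lies in proving that it is algebraic. Each zero of the quotient of the two transforms produces an unbounded region on which the quotient is large. Finite order limits the number of such regions. Zeros that share a region obey an exact linear relation, which cannot hold for infinitely many of them.

Our uniqueness theorems concern exactly observed level sets. We do not claim a numerically stable reconstruction procedure.

## 2. The Gabor transform and its level curves

### 2.1 The Bargmann transform

Put $U_zf(t)=e^{2\pi ivt}f(t-u)$, so that $V_gf(z)=\langle f,U_zg\rangle$ is defined for $f\in\mathcal S'(\mathbb R)$. For a meromorphic function $F$, write $F^*(w)=\overline{F(\bar w)}$. Let $F_f=(Bf)^*$, where $B$ is the Bargmann transform.

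We use the following standard facts [Ba67, Gr01]. The function $F_f$ is entire, the map $f\mapsto F_f$ is conjugate-linear and injective, and
$$|V_gf(z)|=|F_f(z)|\,e^{-\pi|z|^2/2}\le C(1+|z|)^N \tag{1}$$
for some $C,N$. Every entire function obeying such a bound arises in this way. For the orthonormal Hermite functions, $F_{h_k}(z)=\pi^{k/2}z^k/\sqrt{k!}$. It follows from (1) that $|V_gf|$ determines $f$ up to a constant of modulus one.

For $\theta>0$, define the *level set* and the *level curve*
$$\Lambda_f(\theta)=\{z:|V_gf(z)|\ge\theta\},\qquad \Gamma_f(\theta)=\{z:|V_gf(z)|=\theta\}.$$

### 2.2 Modes and chirps

**Definition 1.** A *mode with centre $z_0$* is a non-zero multiple of $U_{z_0}h_k$ for some $k\ge0$. A *chirp with axis $\ell$* is a non-zero multiple of either

- $e^{i\pi(\alpha t^2+2\beta t)}$ with $\alpha,\beta\in\mathbb R$, where $\ell=\{v=\alpha u+\beta\}$, or
- the Dirac mass $\delta_{u_0}$, where $\ell=\{u=u_0\}$.

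Direct computation gives, for modes and chirps respectively,
$$|V_gf(z)|=C|z-z_0|^ke^{-\pi|z-z_0|^2/2},\qquad |V_gf(z)|=Ce^{-\pi\operatorname{dist}(z,\ell)^2}. \tag{2}$$
Since $|V_gf|$ determines $f$ up to a phase, these formulas characterize the two families.

## 3. Common arcs of spectrogram level curves

### 3.1 Weighted level curves of entire functions

We begin with the function-theoretic statement. Its proof is in Section 5.2.

**Theorem 1.** *Let $F,G$ be entire functions of finite order and let $a,b>0$. Suppose that*
$$|F(z)|^2=e^{a|z|^2}\quad\text{and}\quad |G(z)|^2=e^{b|z|^2}$$
*on a set with an accumulation point in $\mathbb C$. Then at least one of the following holds.*

1. *$|F|^{1/a}=|G|^{1/b}$ everywhere.*
2. *$F=c_1(z-z_0)^ke^{a\bar z_0z}$ and $G=c_2(z-z_0)^le^{b\bar z_0z}$ for some constants $c_1,c_2,z_0$ and integers $k,l\ge0$.*
3. *Neither $F$ nor $G$ has a zero.*

### 3.2 One arc determines the signal

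The following is our main result on spectrograms.

**Theorem 2.** *Let $f_1,f_2\in\mathcal S'(\mathbb R)$ and $\theta_1,\theta_2>0$. Suppose that $\Gamma_{f_1}(\theta_1)\cap\Gamma_{f_2}(\theta_2)$ has an accumulation point in $\mathbb C$. Then at least one of the following holds.*

1. *$f_2/\theta_2=c\,f_1/\theta_1$ with $|c|=1$.*
2. *$f_1$ and $f_2$ are modes with the same centre.*
3. *$f_1$ and $f_2$ are chirps with parallel axes.*

The list cannot be shortened. By (2), any two concentric modes share a circle at suitable levels, and any two parallel chirps share a line.

For $f\in L^2(\mathbb R)$ the level curves are compact. Thus level curves of two non-proportional signals of finite energy meet in finitely many points, unless the signals are concentric modes.

### 3.3 The shape of an arc

Allowing $a\ne b$ in Theorem 1 lets us compare arcs of different sizes. Theorems 2 and 3 are proved together in Section 5.3.

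**Theorem 3.** *Let $f_1,f_2\in\mathcal S'(\mathbb R)$ and $\theta_1,\theta_2>0$. Let $T$ be a similarity of the plane of ratio $\kappa$, possibly reversing orientation. If $T(\Gamma_{f_1}(\theta_1))\cap\Gamma_{f_2}(\theta_2)$ has an accumulation point in $\mathbb C$, then at least one of the following holds.*

1. *$|V_gf_2(Tz)|/\theta_2=\big(|V_gf_1(z)|/\theta_1\big)^{\kappa^2}$ for all $z$.*
2. *$f_1,f_2$ are modes, with centres $z_0$ and $Tz_0$.*
3. *$f_1,f_2$ are chirps, with axes $\ell_1,\ell_2$ such that $T\ell_1$ is parallel to $\ell_2$.*

**Remark 1.** The power in the first case does occur. For an integer $n\ge1$, take $F_{f_2}(z)=F_{f_1}(z/\sqrt n)^n$, $\theta_2=\theta_1^n$ and $Tz=\sqrt n\,z$. However, if $F_{f_1}$ and $F_{f_2}$ each have a simple zero, the first case makes both $\kappa^2$ and $\kappa^{-2}$ integers, so $\kappa=1$.

## 4. Signal identification via one level set

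### 4.1 The observational model

We observe $\Lambda_y(\theta)\cap W$, where $W\subset\mathbb C$ is a bounded domain. In [GLS22], $W$ is a square centred at the origin. Writing $|\cdot|$ for area, we say that a set $\Lambda$ *splits* $W$ if $0<|\Lambda\cap W|<|W|$.

Let $\xi$ be real Gaussian white noise. It is a random tempered distribution whose coefficients $\langle\xi,h_k\rangle$ are independent standard Gaussians.

**Theorem 4.** *Fix $f\in\mathcal S'(\mathbb R)$ and let $y=f+\xi$. Almost surely, the following holds simultaneously for all $\theta>0$ and all bounded domains $W$ split by $\Lambda_y(\theta)$. If $y'\in\mathcal S'(\mathbb R)$ and $\Lambda_{y'}(\theta)$ agrees with $\Lambda_y(\theta)$ in $W$ up to a null set, then $y'=cy$ with $|c|=1$.*

Thus the observed picture is either of one colour, up to a null set, or it determines the whole noisy observation up to a phase. In the second case it determines $|\langle y,h_k\rangle|$ for every $k$, including those $k$ whose ring $|z|=\sqrt{k/\pi}$ lies far outside $W$.

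### 4.2 Continuity of the reconstruction

For signals of known energy, the inverse map is continuous away from the modes. Theorems 4 and 5 are proved in Section 5.4.

**Theorem 5.** *Let $f,f_1,f_2,\dots$ be unit vectors in $L^2(\mathbb R)$, with $f$ not a mode. Suppose that $\Lambda_f(\theta)$ splits a bounded domain $W$, and that $|(\Lambda_{f_n}(\theta)\,\triangle\,\Lambda_f(\theta))\cap W|\to0$. Then*
$$\min_{|c|=1}\|f_n-cf\|_{L^2}\to0 .$$

### 4.3 Finite combinations of Hermite functions

For finite Hermite expansions, finitely many points can replace the arc. The proof, in Section 5.5, does not use Theorem 1.

**Theorem 6.** *Let $n\ge1$. Let $f_1,f_2\in\operatorname{span}(h_0,\dots,h_n)$ be linearly independent and not both multiples of single Hermite functions. Then for all $\theta_1,\theta_2>0$,*
$$\#\big(\Gamma_{f_1}(\theta_1)\cap\Gamma_{f_2}(\theta_2)\big)\le4n^2 .$$
*For every $n$, some such pair has level curves with at least $n^2$ common points.*

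## 5. Proofs of main results

An *analytic curve* is a closed analytic subset of $\mathbb C^2$ of pure dimension one. We use the following standard facts [Ch89].

- The irreducible components of an analytic set form a locally finite family.
- On an irreducible curve, an analytic subset with an accumulation point is the whole curve.
- A non-constant holomorphic function on an irreducible curve is an open map, and is a local coordinate off a countable set.
- If a holomorphic map of a domain sends a non-empty open subset into an analytic curve, then it sends the whole domain into that curve.
- An irreducible analytic curve contained in an algebraic curve is algebraic.

### 5.1 Three lemmas

The first lemma goes back to Julia; see [Er06] for its history and refinements. The second is a weak form of the Denjoy–Carleman–Ahlfors theorem [Ha89]. We include short proofs of the versions we need.

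**Lemma 1.** *If the coordinate $z$ is non-constant on an irreducible analytic curve $X\subset\mathbb C^2$, then $z(X)$ is dense in $\mathbb C$.*

*Proof.* We may assume that $X$ is not the line $w=0$. Then $S=\{z:(z,0)\in X\}$ is closed and discrete. On $\mathbb C\setminus S$ put
$$\chi(z)=\sup\{-\log|w|:(z,w)\in X\},\qquad \sup\emptyset=-\infty .$$
Since $X$ is closed, $\chi<\infty$ is upper semicontinuous, and the supremum is attained on non-empty fibres.

Suppose it is attained at $(z_0,w_0)$, and parametrize a branch of $X$ there by $t\mapsto(z_0+t^k,w(t))$. Averaging $\chi(z_0+t^k)\ge-\log|w(t)|$ over small circles gives the sub-mean inequality at $z_0$. So $\chi$ is subharmonic on a connected open set and is not identically $-\infty$. It is therefore finite almost everywhere. ∎

For non-zero entire functions $F,G$ and $a,b>0$, let
$$\psi=\tfrac1a\log|F|-\tfrac1b\log|G|, \tag{3}$$
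extended to a continuous map $\mathbb C\to[-\infty,\infty]$. It is harmonic wherever it is finite. A *tract at height $R$* is a component of $\{\psi>R\}$ on which $\psi$ is finite.

**Lemma 2.** *If $F,G$ have finite order, there is an integer $n_0$ such that $\psi$ has at most $n_0$ tracts at each height.*

*Proof.* Let $\rho$ exceed both orders. The circular means of $\log|F|$ are non-decreasing, and $\log^+|F|=O(r^\rho)$ on $|z|=r$. Hence the circular means of $\big|\log|F|\big|$ are $O(r^\rho)$. The same holds for $G$, so $\int_{|z|<r}|\psi|=O(r^{\rho+2})$.

Let $\Omega_1,\dots,\Omega_n$ be distinct tracts at height $R$. The functions $\psi_j=(\psi-R)\mathbf 1_{\Omega_j}$ are continuous, non-negative, and harmonic where positive. They are thus subharmonic. Let $K_j(r)=\max_{|z|\le r}\psi_j$, and let $\alpha_j(r)$ be the proportion of the disc $|z|<2r$ covered by $\Omega_j$. The sub-mean inequality gives
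$$K_j(r)\le\frac1{\pi r^2}\int_{|z|<2r}\psi_j\le4\alpha_j(r)K_j(2r).$$
The first inequality shows that $K_j(r)=O(r^\rho)$. Since $\sum_j\alpha_j\le1$, the geometric mean $K$ of the $K_j$ satisfies $K(2r)\ge(n/4)K(r)$. Also $K(r)>0$ for large $r$. Iterating gives $n\le2^{\rho+2}$. ∎

**Lemma 3.** *Let $X\subset\mathbb C^2$ be an irreducible algebraic curve on which $z$ is non-constant.*

*(a) If $p,q$ are polynomials and $p=e^q$ on $X$, then $q$ is constant on $X$.*

*(b) Let $F$ be entire of finite order, and suppose that $F(z)F^*(w)=e^{azw}$ on $X$, with $a>0$. If $z_0\notin z(X)$, then $F=c(z-z_0)^ke^{a\bar z_0z}$ for some $c$ and some integer $k\ge0$.*

*Proof.* (a) A non-constant $q$ has a pole on the smooth compact model of $X$. There $e^q$ has an essential singularity, whereas $p$ is meromorphic.

(b) The set $z(X)$ has finite complement and contains no zero of $F$. By Hadamard's theorem, $F=Pe^Q$ with polynomials $P,Q$. By (a), $azw-Q(z)-Q^*(w)$ is constant on $X$.

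Choose $(z_n,w_n)\in X$ with $z_n\to z_0$. Since $X$ is closed, $w_n\to\infty$. Therefore $Q^*(w_n)/w_n\to az_0$, which forces $Q(z)=a\bar z_0z+\text{const}$. In particular $Q$ determines $z_0$. So $z_0$ is the only point outside $z(X)$, and the only possible zero of $P$. ∎

### 5.2 Proof of Theorem 1

Assume that the first alternative fails. The function $\psi$ in (3) vanishes on the given set, so it is non-constant.

**Step 1. The complexified curve.** The equations
$$F(z)F^*(w)=e^{azw},\qquad G(z)G^*(w)=e^{bzw} \tag{4}$$
define an analytic subset of $\mathbb C^2$. It is a proper subset, since $e^{azw}$ is not a product of a function of $z$ and a function of $w$. It contains a convergent sequence of distinct points $(z,\bar z)$. By local finiteness, one irreducible component $X$ contains infinitely many of them. Then $X$ is a curve, and neither coordinate is constant on it. From (4),
$$F(z)G(z)F(\bar w)G(\bar w)\ne0\quad\text{and}\quad\psi(z)+\psi(\bar w)=0\qquad\text{for }(z,w)\in X. \tag{5}$$

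We **claim** that $\psi$ is infinite at only finitely many points. Steps 2–4 prove this by contradiction. If the claim fails, then after possibly exchanging $(F,a)$ and $(G,b)$ there are distinct points $z_1,z_2,\dots$ with $\psi(z_j)=-\infty$. They tend to infinity.

**Step 2. Each $z_j$ produces a tract.** Let $\mu_j,\nu_j$ be the orders of vanishing of $F,G$ at $z_j$, and put
$$m_j=\frac{\mu_j}a-\frac{\nu_j}b>0,\qquad c_j=\frac{\mu_j}{a\,m_j}\ge1 .$$
There is a local holomorphic coordinate $\tau_j$, vanishing at $z_j$, in which $\psi=m_j\log|\tau_j|$. For $R\ge R_j$ let
$$D_j(R)=\tau_j^{-1}\big(\{|t|<e^{-R/m_j}\}\big).$$
We take the $R_j$ so large that the closures of the $D_j(R_j)$ are pairwise disjoint compact coordinate discs, each containing no zero of $FG$ other than $z_j$. Define
$$\mathcal T_j(R)=\{\bar w:(z,w)\in X\text{ for some }z\in D_j(R)\}.$$
This set is open, and it is non-empty by Lemma 1. By (5), $R<\psi<\infty$ on it.

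It is also relatively closed in $\{\psi>R\}$. Indeed, let $(x_n,w_n)\in X$ with $x_n\in D_j(R)$, $w_n\to w$ and $\psi(\bar w)>R$. A subsequence of $x_n$ converges to some $x\in\overline{D_j(R)}$, and $(x,w)\in X$. By (5), $\psi(x)<-R$, so $x\in D_j(R)$. Hence $\mathcal T_j(R)$ is a non-empty union of tracts at height $R$.

Call a set $J$ of three indices *linked* if $\bigcap_{j\in J}\mathcal T_j(R)\neq\emptyset$ for some $R\ge\max_{j\in J}R_j$. By Lemma 2, any $2n_0+1$ indices contain a linked triple. By the infinite Ramsey theorem, we may pass to a subsequence in which every triple is linked.

**Step 3. A linear relation for linked triples.** Fix a triple $J=\{j,k,l\}$ and a corresponding $R$. Choose a generic point $w_0$ whose conjugate lies in the intersection above. Near $w_0$ there are holomorphic functions $\zeta_p(w)\in D_p(R)$, for $p\in J$, with $(\zeta_p(w),w)\in X$. There is also a local coordinate $\sigma$ with $\operatorname{Re}\sigma=-\psi(\bar w)$.

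By (5), $m_p\log|\tau_p(\zeta_p)|=\operatorname{Re}\sigma$. As functions of $\sigma$, therefore,
$$\zeta_p(\sigma)=\tau_p^{-1}\big(\epsilon_pe^{\sigma/m_p}\big),\qquad|\epsilon_p|=1. \tag{6}$$
This formula extends $\zeta_p$ to the half-plane $H=\{\operatorname{Re}\sigma<-R\}$, with values in $D_p(R)$.

On $\overline{D_p(R)}$, the function $F$ is $\tau_p^{\mu_p}$ times a zero-free holomorphic function. Hence
$$F(\zeta_p(\sigma))=\exp\big(a(c_p\sigma+\eta_p(\sigma))\big),$$
with $\eta_p$ bounded and holomorphic on $H$. By (4), $F(\zeta_k)/F(\zeta_j)=e^{a(\zeta_k-\zeta_j)w}$ near $w_0$. Taking logarithms gives
$$(\zeta_k-\zeta_j)\,w=(c_k-c_j)\,\sigma+\eta_{jk}(\sigma), \tag{7}$$
with $\eta_{jk}$ bounded and holomorphic on $H$.

Since $|\zeta_k-\zeta_j|$ is bounded below, (7) extends $w=w(\sigma)$ holomorphically to $H$. By analytic continuation, (7) holds on $H$ for every pair in $J$, and $(\zeta_p(\sigma),w(\sigma))\in X$ throughout $H$. We draw two conclusions.

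First, $c_j,c_k,c_l$ are distinct. If $c_j=c_k$, for instance, then $w$ is bounded on $H$. Letting $\sigma\to-\infty$ along a suitable sequence yields a point of $X$ with first coordinate $z_j$. This contradicts (5).

Second,
$$\Phi:=(c_k-c_j)(\zeta_l-\zeta_j)-(c_l-c_j)(\zeta_k-\zeta_j)=0\quad\text{on }H. \tag{8}$$
To see this, eliminate $w$ from (7) for the pairs $(j,k)$ and $(j,l)$. This shows that $\sigma\Phi(\sigma)$ is bounded on $H$. By simultaneous Diophantine approximation, there are real $t_n\to\infty$ with $e^{it_n/m_p}\to1$ for all $p\in J$. Then (6) gives $\Phi(\sigma)=\lim_n\Phi(\sigma+it_n)=0$.

**Step 4. Proof of the claim.** Label the points so that $c_1<c_2$, and put
$$\omega=z_2-z_1,\qquad s_j=\frac{c_j-c_1}{c_2-c_1}.$$
For the functions attached to the triple $\{1,2,j\}$, relation (8) reads
$$\zeta_j=\zeta_1+s_j(\zeta_2-\zeta_1). \tag{9}$$
Letting $\sigma\to-\infty$ gives $z_j=z_1+s_j\omega$. The $s_j$ are bounded below because $c_j\ge1$, and $z_j\to\infty$. Hence $s_j\to+\infty$.

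*Suppose that $a/b$ is irrational.* Then $m_j$ determines $(\mu_j,\nu_j)$, and hence $c_j$. So $m_1,m_2,m_3$ are distinct. By (6), each $\zeta_p-z_p$ is asymptotic to a non-zero multiple of $e^{\sigma/m_p}$ as $\sigma\to-\infty$. These three functions are therefore linearly independent, which contradicts (9).

*Suppose that $a/b$ is rational.* Choose positive integers $N_1,N_2$ with $N_1a=N_2b$, and let $M=F^{N_1}/G^{N_2}$. Then $\log|M|=N_1a\,\psi$, so $M$ is non-constant. By (4),
$$M(z)M^*(w)=1\quad\text{on }X. \tag{10}$$

We first show that for all $x,d\in\mathbb C$ with $\operatorname{Re}(\bar d\omega)<0$,
$$\psi(x+sd)\to+\infty\qquad\text{as }s\to+\infty. \tag{11}$$
Use the functions attached to $\{1,2,3\}$. By (6) and (7), $w(s\sigma)/s\to(c_2-c_1)\sigma/\omega$ locally uniformly on $\operatorname{Re}\sigma<0$. The limit equals $\bar d$ at $\sigma_0=\bar d\omega/(c_2-c_1)$, and $\operatorname{Re}\sigma_0<0$. By Hurwitz's theorem there are $\sigma_s\to\sigma_0$ with $w(s\sigma_s)=\overline{x+sd}$ for large $s$. Now (5) gives
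$$\psi(x+sd)=-\psi(\zeta_1(s\sigma_s))=-s\operatorname{Re}\sigma_s,$$
which proves (11).

Next, consider the analytic curve $\{(x,x')\in\mathbb C^2:M(x)=M(x')\}$. By (10), the map $(\zeta_1,\zeta_2)$ attached to $\{1,2,j\}$ takes values in it. This map may depend on $j$. Its image lies in one irreducible component, and that component contains the limit point $(z_1,z_2)$. Only finitely many components pass through this point, so a single component $Y$ serves for an infinite set $I$ of indices $j$. By (9), (10) and the irreducibility of $Y$,
$$M\big(x+s_j(x'-x)\big)=M(x)\qquad\text{for all }(x,x')\in Y,\ j\in I. \tag{12}$$

If $x'-x$ is constant on $Y$, then $Y$ is the line $x'=x+\omega$, and $M$ has period $\omega$. This contradicts (11) with $d=-\omega$.

Otherwise, apply Lemma 1 in the coordinates $(x'-x,x)$. It shows that $d=x'-x$ satisfies $\operatorname{Re}(\bar d\omega)<0$ on a non-empty open part of $Y$. Since $M$ is non-constant, $x$ is non-constant on $Y$, so this part contains a point with $\psi(x)$ finite. At that point (12) gives $\psi(x+s_jd)=\psi(x)$ for all $j\in I$. This again contradicts (11), and the claim is proved.

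**Step 5. The product $FG$ has finitely many zeros.** Put
$$A=\frac{F'}{aF},\qquad E=\frac{F'}{aF}-\frac{G'}{bG}=2\,\partial_z\psi\not\equiv0 .$$
Logarithmic differentiation of (4) gives, on $X$,
$$(A(z)-w)\,dz+(A^*(w)-z)\,dw=0,\qquad E(z)\,dz+E^*(w)\,dw=0. \tag{13}$$

If $a/b$ is irrational, then $\psi$ is infinite at every zero of $FG$, and the claim suffices.

If $a/b$ is rational, then $M$ has finite order and, by the claim, finitely many zeros and poles. So $M=re^Q$ with $r$ rational and $Q$ a polynomial. If $Q$ is constant, then $X$ is algebraic by (10). Its projection $z(X)$ omits only finitely many points, and (5) completes the step.

Suppose that $Q$ is non-constant. Then $E$ is rational, and $|E|$ is bounded below near infinity. We show that $FG$ has no zero $z_0$ at which $\psi$ is finite.

Assume there is one. By Lemma 1, there are $(x_n,w_n)\in X$ with $x_n\to z_0$, near each of which $X$ is a graph over $z$. By (5) and the closedness of $X$, we have $w_n\to\infty$. By (13), these graphs solve
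$$\frac{dw}{dz}=-\frac{E(z)}{E^*(w)} .$$
The right side is holomorphic and bounded for $z$ near $z_0$ and $|w|$ large. By Cauchy's existence theorem, for large $n$ the solution extends to a disc about $x_n$ whose radius is independent of $n$. Its graph remains in $X$. For large $n$ the disc contains $z_0$, contradicting (5).

**Step 6. The curve $X$ is algebraic.** By Step 5 and Hadamard's theorem, $A$ and $E$ are rational. The determinant of the system (13) vanishes on $X$, so
$$\frac{A(z)-w}{E(z)}=\frac{A^*(w)-z}{E^*(w)} \tag{14}$$
at generic points of $X$. If (14) is not an identity on $\mathbb C^2$, then $X$ is algebraic.

If it is an identity, apply $\partial_z\partial_w$ to obtain $(1/E)'(z)=(1/E^*)'(w)$. Hence $1/E(z)=\gamma z+\delta$ with $\gamma$ real and $(\gamma,\delta)\ne(0,0)$. The second equation in (13) then says that $\gamma zw+\bar\delta z+\delta w$ is constant on $X$. So $X$ is algebraic in this case too.

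Finally, if the third alternative fails, then $FG$ has a zero $z_0$, and $z_0\notin z(X)$ by (5). Lemma 3(b), applied to $F$ and to $G$, gives the second alternative. ∎

### 5.3 Proof of Theorems 2 and 3

Theorem 2 is the case of Theorem 3 in which $T$ is the identity, since $|V_gf|$ determines $f$ up to a phase.

For Theorem 3, put $a=\pi$, $b=\pi\kappa^2$ and $F=F_{f_1}/\theta_1$. If $Tz=\alpha z+\beta$, put
$$G(z)=\theta_2^{-1}F_{f_2}(\alpha z+\beta)\,e^{-\pi\alpha\bar\beta z-\pi|\beta|^2/2}.$$
If $Tz=\alpha\bar z+\beta$, replace this $G$ by $G^*$. In both cases
$$\frac{|V_gf_1(z)|}{\theta_1}=|F(z)|e^{-a|z|^2/2},\qquad \frac{|V_gf_2(Tz)|}{\theta_2}=|G(z)|e^{-b|z|^2/2}.$$
By (1), $F$ and $G$ have order at most two, so Theorem 1 applies. Its first two alternatives give the first two alternatives of Theorem 3, by (2).

It remains to treat zero-free $F$ and $G$. These are exponentials of polynomials of degree at most two. Thus
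$$q_1=\tfrac1a\log|F|-\tfrac12|z|^2,\qquad q_2=\tfrac1b\log|G|-\tfrac12|z|^2$$
are real quadratic polynomials with Laplacian $-2$ and infinitely many common zeros. By (1), each is bounded above by $C\log(2+|z|)$. So each $q_i$ either has a negative definite quadratic part, or equals $\text{const}-\operatorname{dist}(z,L_i)^2$ for a line $L_i$.

If one of them is of the first type, its zero set is an ellipse, which is an irreducible conic. It then divides the other polynomial, and comparing Laplacians gives $q_1=q_2$. This is the first alternative.

Otherwise both are of the second type, and the common zeros force $L_1$ and $L_2$ to be parallel. By (2), $f_1$ and $f_2$ are chirps with axes $L_1$ and $TL_2$. ∎

### 5.4 Proof of Theorems 4 and 5

Both proofs use the following passage from level sets to level curves.

**Lemma 4.** *Let $f,f',f_n\in\mathcal S'(\mathbb R)$, and suppose that $\Lambda_f(\theta)$ splits a bounded domain $W$. Suppose that $V_gf_n\to V_gf'$ pointwise and $|(\Lambda_{f_n}(\theta)\triangle\Lambda_f(\theta))\cap W|\to0$. Then $\Gamma_f(\theta)\cap\Gamma_{f'}(\theta)\cap W$ is infinite.*

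*Proof.* The function $|V_gf|^2-\theta^2$ is real-analytic and not identically zero, so $\Gamma_f(\theta)$ is a null set. Let $W_+$ and $W_-$ be the parts of $W$ where this function is positive and negative. Both are non-empty and open, and their union is dense in $W$.

Along a subsequence, the indicators of $\Lambda_{f_n}(\theta)$ converge almost everywhere in $W$ to that of $\Lambda_f(\theta)$. By continuity, $|V_gf'|\ge\theta$ on $\overline{W_+}$ and $|V_gf'|\le\theta$ on $\overline{W_-}$. Hence $Z=\overline{W_+}\cap\overline{W_-}\cap W$ lies on both level curves.

The sets $\overline{W_\pm}$ partition $W\setminus Z$ into two non-empty relatively closed parts. No finite set disconnects a planar domain, so $Z$ is infinite. ∎

*Proof of Theorem 4.* The modes and chirps form countably many smooth families, each with at most four real parameters. Their image under $x\mapsto(\operatorname{Re}\langle x,h_k\rangle)_{k=0}^4$ is therefore a null set in $\mathbb R^5$. The image of $y$ has a density, so almost surely $y$ is neither a mode nor a chirp.

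This event does not depend on $\theta$, $W$ or $y'$. On it, apply Lemma 4 to $y$ and the constant sequence $y'$, and then apply Theorem 2. ∎

*Proof of Theorem 5.* Every subsequence of $(f_n)$ has a further subsequence converging weakly to some $f'\in L^2(\mathbb R)$. Along it, $V_gf_n\to V_gf'$ pointwise. The signal $f$ is neither a mode nor a chirp, so Lemma 4 and Theorem 2 give $f'=cf$ with $|c|=1$. Since $\|f'\|_{L^2}=1$, the convergence is in norm. ∎

### 5.5 Proof of Theorem 6

The upper bound combines Bézout's theorem on $\mathbb P^1\times\mathbb P^1$, as used in [OP23], with Khovanskii's use of Rolle's theorem along a curve [Kh91].

Let $F=F_{f_1}/\theta_1$ and $G=F_{f_2}/\theta_2$. These are polynomials of degree at most $n$. The rational function $M=F/G$ has degree $d$ with $1\le d\le n$, and $N=F'G-FG'$ has degree at most $2n-2$.

**Step 1. Two algebraic curves.** Let $\mathcal C\subset\mathbb P^1\times\mathbb P^1$ be the curve $M(z)=1/M^*(w)$. It has bidegree $(d,d)$ and no horizontal or vertical component. Put
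$$\Theta=\big(F'(z)-\pi wF(z)\big)G(z)N^*(w)-\big((F^*)'(w)-\pi zF^*(w)\big)G^*(w)N(z).$$
Then $\Theta/(FGF^*G^*)$ is the Jacobian of the pair
$$\log\big(F(z)F^*(w)\big)-\pi zw,\qquad\log\big(M(z)M^*(w)\big).$$

Suppose that $\Theta$ vanishes on the affine part $X$ of a component of $\mathcal C$. Then $F(z)F^*(w)e^{-\pi zw}$ is a non-zero constant on $X$. By Lemma 3(a), $X=\{zw=c\}$, and necessarily $c\ne0$. Since $F(z)F^*(w)=G(z)G^*(w)$ has no zero on $X$, both $F$ and $G$ are monomials. This was excluded.

Regard $\Theta$ as a form of bidegree $(2n,2n)$, with zero divisor $\mathcal C'$. We have shown that $\mathcal C$ and $\mathcal C'$ have no common component. Their intersection number is $4nd\le4n^2$. The coefficient of $z^{2n}w^{2n}$ in $\Theta$ is zero, so $(\infty,\infty)\in\mathcal C'$.

**Step 2. Counting along the lemniscate.** Orient $\mathcal L=\{z\in\mathbb P^1:|M(z)|=1\}$ by increasing $\arg M$. At a point $z$ where $M$ has local degree $k(z)$, exactly $k(z)$ arcs enter and $k(z)$ arcs leave. So $\mathcal L$ is traversed by finitely many closed paths, which together visit each $z$ exactly $k(z)$ times.

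The point $(z,\bar z)$ has multiplicity $k(z)$ on $\mathcal C$. Hence these paths make at most $4n^2$ visits to
$$S=\{z\in\mathcal L:(z,\bar z)\in\mathcal C'\}.$$
A point of $\mathcal L$ belongs to $S$ if it is $\infty$, a zero of $N$, or a zero of $FG$ (which must then be a common zero of $F$ and $G$). By the Jacobian formula, $S$ also contains every other point where the derivative of $\varphi=\log|F|^2-\pi|z|^2$ along $\mathcal L$ vanishes.

Take any $m$ common points of the two level curves. They lie on $\mathcal L$, and $\varphi$ vanishes at them. Mark one visit to each. The marks cut the paths that carry them into $m$ open arcs. By Rolle's theorem and the previous paragraph, each arc contains a visit to $S$. Thus $m\le4n^2$.

**Step 3. The lower bound.** We perturb two pencils of lines, in the spirit of [Wi98, OP23]. Fix $\zeta_0$ such that $\zeta_0^n$ is neither real nor purely imaginary. Take $\theta_1=\theta_2=1$ and
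$$F(z)=1+\varepsilon(z/\varepsilon)^n,\qquad G(z)=1+i\varepsilon(z/\varepsilon-\zeta_0)^n .$$
For small $\varepsilon>0$, the corresponding signals satisfy the hypotheses of the theorem. With $z=\varepsilon\zeta$ and $\varepsilon\to0$,
$$\frac{\log|F|^2-\pi|z|^2}{2\varepsilon}\to\operatorname{Re}\zeta^n,\qquad \frac{\log|G|^2-\pi|z|^2}{2\varepsilon}\to-\operatorname{Im}(\zeta-\zeta_0)^n$$
in $C^1$ on compact sets.

Each limit vanishes on $n$ concurrent lines. No line of either pencil is parallel to a line of the other, or passes through its centre. The pencils therefore cross transversally at $n^2$ distinct points. By the implicit function theorem, these crossings persist for small $\varepsilon$. ∎

## 6. Conclusion and future work

We have determined when two Gabor spectrograms can share an arc of a level curve. Apart from proportional signals, this happens only for concentric Hermite modes and for parallel linear chirps. In the noisy model of [GLS22], an exactly observed level set that splits the box therefore loses nothing but a global phase.

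Several questions remain open. Theorem 5 gives no rate, and it would be useful to know how the modulus of continuity depends on the size of the observation domain. The best constant in Theorem 6 lies between $1$ and $4$. Finally, our proof relies on the Bargmann transform, and we do not know the analogous classification for Hermite windows or for analytic wavelets.

## References

[ACDP25] L. D. Abreu, U. Chabaud, N. C. Dias, J. N. Prata, Inverse problems for the zeros of the Wigner function, arXiv:2504.20324.

[AD12] L. D. Abreu, M. Dörfler, An inverse problem for localization operators, *Inverse Problems* 28 (2012).

[AW22] R. Alaifari, M. Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: counterexamples, *J. Fourier Anal. Appl.* 28 (2022).

[Ba67] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part II, *Comm. Pure Appl. Math.* 20 (1967).

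[BFC20] R. Bardenet, J. Flamant, P. Chainais, On the zeros of the spectrogram of white noise, *Appl. Comput. Harmon. Anal.* 48 (2020).

[Ca37] M. L. Cartwright, On the level curves of integral and meromorphic functions, *Proc. London Math. Soc.* 43 (1937), 468–474.

[Ch89] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[CP24] I. Chalendar, J. R. Partington, Phase retrieval on circles and lines, *Canad. Math. Bull.* (2024).

[DGLT26] J. de Dios Pont, J. Greilhuber, L. Liehr, M. A. Taylor, Phase retrieval from a uniformly discrete point set, arXiv:2609.28341.

[Er06] A. Eremenko, Exceptional values in holomorphic families of entire functions, *Michigan Math. J.* 54 (2006).

[Fl15] P. Flandrin, Time-frequency filtering based on spectrogram zeros, *IEEE Signal Process. Lett.* 22 (2015).

[GLS22] S. Ghosh, M. Lin, D. Sun, Signal analysis via the stochastic geometry of spectrogram level sets, *IEEE Trans. Signal Process.* 70 (2022); arXiv:2105.02471.

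[Gr01] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.

[Ha89] W. K. Hayman, *Subharmonic Functions*, Vol. 2, Academic Press, 1989.

[Ja14] P. Jaming, Uniqueness results in an extension of Pauli's phase retrieval problem, *Appl. Comput. Harmon. Anal.* 37 (2014).

[Kh91] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[OP23] S. Orevkov, F. Pakovich, On intersection of lemniscates of rational functions, arXiv:2309.04983.

[PB25] A. Poinas, R. Bardenet, On two fundamental properties of the zeros of spectrograms of noisy signals, arXiv:2507.13829.

[Pe21] R. Perez III, A note on the phase retrieval of holomorphic functions, *Canad. Math. Bull.* 64 (2021).

[PS20] F. Pakovich, I. E. Shparlinski, Level curves of rational functions and unimodular points on rational curves, *Proc. Amer. Math. Soc.* 148 (2020), 1829–1833.

[Ra26] J. P. G. Ramos, Eigenfunctions, free boundaries, and time-frequency localization, arXiv:2607.21590.

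[St86] K. Stephenson, Analytic functions sharing level curves and tracts, *Ann. of Math.* 123 (1986), 107–144.

[Wi98] A. S. Wilmshurst, The valence of harmonic polynomials, *Proc. Amer. Math. Soc.* 126 (1998).

[YP85] A. L. Yuille, T. Poggio, Fingerprints theorems for zero crossings, *J. Opt. Soc. Amer. A* 2 (1985).
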